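# A Short Proof of the Excess Risk Bound for Regularized Modal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized modal regression estimates a linear conditional mode by maximizing a penalized kernel density estimate of the residuals. Wang, Chen, Cai, Shen and Huang proved that its excess risk is $O(n^{-q/(4q+3)})$ under an $\ell_q$ penalty with $1<q\le 2$, and $O((\ln p/n)^{1/7})$ under an $\ell_1$ penalty. Their argument rests on a calibration theorem and several results about Rademacher complexity. In this paper, we give a direct proof that treats all $q\in[1,2]$ together. Its main step compares a maximizer with an independent copy of itself, and thereby replaces each observation by a linear Gaussian term. Apart from elementary inequalities, the only result quoted is the bounded differences inequality. The constants are explicit and dimension-free, and the kernel need not be symmetric. With other tuning parameters, the same argument gives the faster exponent $1/4$.

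## 1 Introduction

Modal regression predicts the most likely value of an output given an input, which makes it useful when the noise is skewed or heavy-tailed. Feng, Fan and Suykens [2] formulated it as empirical risk minimization. Wang et al. [9] added a coefficient penalty and called the resulting estimator Regularized Modal Regression (RMR). Their main result, Theorem 2 of [9], bounds its excess risk with at most logarithmic dependence on the dimension.

Existing analyses of RMR go through the capacity of a function class. The proof in [9] decomposes the error around an auxiliary population maximizer. It then applies the calibration theorem of [2], Bernstein's inequality, a Rademacher generalization bound (see [1]), and separate complexity estimates for $q>1$ and $q=1$ (see [4]). Gong et al. [3] study kernel hypothesis spaces and Markov-dependent samples under an additional covering number assumption.

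The main difficulty is that the estimator depends on the sample and its objective is not concave. The Rademacher bound handles this in two stages, symmetrization and contraction. *Can one elementary comparison do the work of both? Can one calculation then cover every penalty?* We show that both are possible.

Our argument has several antecedents. Replacing one summand at a time, and testing a maximum at two points, is the method of Meir and Zhang [7] for the contraction inequality. Maurer [5] extended it to Gaussian multipliers. Writing a generalization gap through an independent copy of the learned hypothesis is standard in transport-based bounds such as [8]. We combine these ideas so that the replacement acts directly on the centered observations.

The contributions are as follows:

1) We prove Theorem 2 of [9] in full, without symmetrization, a contraction theorem, or a quoted complexity bound.

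2) We remove the need for a symmetric kernel in the calibration step, and reduce the confidence factor to order $1+\sqrt{\ln(1/\delta)}$.

3) As a by-product, we obtain the rates $n^{-1/4}$ for $q>1$ and $(\ln(pn)/n)^{1/4}$ for $q=1$.

## 2 Regularized Modal Regression

### 2.1 Modal regression

Let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^n$ consist of independent copies of $Z=(X,Y)$, where $X\in\mathcal X\subset\mathbb R^p$ and
$$Y=f^*(X)+\varepsilon .$$
For each $x$, the conditional density $p_{\varepsilon|X}(\cdot|x)$ attains its maximum at $0$. The quality of a predictor $f$ is measured by
$$\mathcal R(f)=E\,p_{Y|X}(f(X)|X)=E\,p_{\varepsilon|X}(f(X)-f^*(X)|X),$$
which is largest at $f^*$. For a kernel $\phi:\mathbb R\to[0,\infty)$ and a bandwidth $\sigma>0$, define
$$\mathcal R^\sigma_{\mathbf z}(f)=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad 
\mathcal R^\sigma(f)=\frac1\sigma E\,\phi\Big(\frac{Y-f(X)}\sigma\Big).$$

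### 2.2 Modal regression with a coefficient penalty

Write $f_w(x)=w^Tx$. Fix $q\in[1,2]$ and positive weights $\tau_1,\dots,\tau_p$, and set
$$\Omega(w)=\sum_{j=1}^p\tau_j|w_j|^q,\qquad \tau=\min_j\tau_j .$$
Given $\lambda>0$, the RMR estimator is $f_{\mathbf z}=f_{w_{\mathbf z}}$, where
$$w_{\mathbf z}\in\arg\max_{w\in\mathbb R^p}\big\{\mathcal R^\sigma_{\mathbf z}(f_w)-\lambda\Omega(w)\big\}.\tag{1}$$
A maximizer exists when $\phi$ is bounded and continuous. Our bounds hold for all maximizers simultaneously.

## 3 Learning Theory Analysis

This section states the results and compares the proof with the existing one. Complete proofs follow in the supplementary material.

### 3.1 Approximation ability analysis

We work under the conditions of [9].

**Assumption 1** *The kernel satisfies $0\le\phi\le\phi(0)<\infty$ and is $L_\phi$-Lipschitz. Moreover, $\int\phi(u)du=1$ and $\mu:=\int u^2\phi(u)du<\infty$.*

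**Assumption 2** *The density $p_{\varepsilon|X}(t|x)$ is bounded and twice continuously differentiable in $t$, with $c:=\sup_{t,x}|p''_{\varepsilon|X}(t|x)|<\infty$.*

The bound on the second derivative is how the uniform boundedness hypothesis is used in [9] (Proposition 1 of its supplement). It is also stated in this form in [3].

**Theorem 1** *Let Assumptions 1 and 2 hold, let $f^*=f_{w_*}$ for some $w_*\in\mathbb R^p$, and let $\|x\|_{q/(q-1)}\le a$ on $\mathcal X$. Put $\ell=1$ if $q\in(1,2]$, and $\ell=\ln p$ if $q=1$. Take $\lambda=\sigma^2=(\ell/n)^{q/(4q+3)}$. Then, for every $\delta\in(0,1)$, with confidence at least $1-\delta$,*
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le C\ln(4/\delta)\Big(\frac{\ell}{n}\Big)^{\frac q{4q+3}},$$
*where $C$ depends only on $q,a,c,\phi,\tau$ and $\Omega(w_*)$.*

This is Theorem 2 of [9], with its two cases written together. For $q=1$, the norm of $x$ is $\|x\|_\infty$, the exponent is $1/7$, and $p\ge2$ is needed for the bandwidth to be positive. Multiplying $\lambda$ and $\sigma$ by factors bounded above and away from zero changes only $C$.

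A smaller bandwidth gives a better rate. The next result is not used in the proof of Theorem 1.

**Theorem 2** *Keep the hypotheses of Theorem 1, but choose the parameters as follows.*

- *For $q\in(1,2]$, take $\lambda=\sigma^2=n^{-1/4}$.*
- *For $q=1$, take $\sigma^2=((2+\ln(pn))/n)^{1/4}$ and $\lambda=K\sigma^2$, with a fixed $K\ge25aL_\phi/\tau$.*

*Then $\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le C\ln(4/\delta)\,\sigma^2$ with confidence at least $1-\delta$, where $C$ depends only on $K$ and the quantities listed in Theorem 1.*

### 3.2 Comparison with the existing proof

| Task | Proof in [9] | Present proof |
|---|---|---|
| Smoothing error | Calibration theorem of [2], for even kernels | One Taylor inequality |
| Reference predictor | Auxiliary maximizer and Bernstein's inequality | $w_*$ itself, with no separate estimate |
| Dependence on the sample | Rademacher bound, resting on symmetrization and contraction | Lemma 1 |
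| Size of the linear class | Strong convexity for $q>1$, a separate theorem for $q=1$ | One Gaussian moment |
| Confidence | Bounded differences (within the Rademacher bound) and a union bound | Bounded differences |

The shortest earlier route known to us drops the auxiliary maximizer and proves contraction as in [5, 7]. It still symmetrizes the empirical process first and compares the resulting nonlinear Rademacher process with a linear one afterwards. Those two stages also yield the inequality in Lemma 1, so we do not claim the inequality itself as new. The simplification lies in its direct proof, which is about as long as the induction step of contraction alone and has no intermediate process.

## 4 Conclusion

The excess risk bound for RMR follows from a Taylor inequality, a comparison of a maximizer with its independent copy, a Gaussian moment, and one concentration step. The argument is the same for all $q\in[1,2]$. It also carries the penalty through the comparison, which gives faster rates under unchanged assumptions.

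# Supplementary Material

## A Proof of Theorem 1

We first reduce the excess risk to a single random variable. Comparing $w_{\mathbf z}$ with $0$ in (1) shows that $w_{\mathbf z}$ lies in the compact set
$$W=\{w:\lambda\Omega(w)\le\phi(0)/\sigma\}.$$
Define
$$h_w(x,y)=\frac1{n\sigma}\Big[\phi\Big(\frac{y-w^Tx}\sigma\Big)-\phi\Big(\frac{y-w_*^Tx}\sigma\Big)\Big],\qquad m(w)=Eh_w(Z),$$
$$S=\max_{w\in W}\Big\{\sum_{i=1}^n\big(h_w(z_i)-m(w)\big)-\lambda\Omega(w)\Big\}.$$
With $L=L_\phi/(n\sigma^2)$, Assumption 1 gives
$$|h_w|\le\frac{\phi(0)}{n\sigma},\qquad |h_u(x,y)-h_v(x,y)|\le L|(u-v)^Tx|.\tag{2}$$

**Proposition 1** *For every sample,*
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le 2S+2\lambda\Omega(w_*)+3c\mu\sigma^2 .$$

**Proof:** Fix $x$ and let $D(t)=p_{\varepsilon|X}(0|x)-p_{\varepsilon|X}(t|x)$. Since $D\ge0$, Taylor's formula at $s$ gives
$$D(t)\le D(t)+D(2s-t)\le2D(s)+c(t-s)^2 .$$
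In particular, $D(t)\le 2D(t+\sigma u)+c\sigma^2u^2$ and, as $D(0)=0$, also $D(\sigma u)\le c\sigma^2u^2$. Hence
$$D(t)\le2\big[D(t+\sigma u)-D(\sigma u)\big]+3c\sigma^2u^2 .$$
Put $t=f_w(x)-f^*(x)$, and integrate against $\phi(u)du$ and the law of $X$. Since $\mathcal R^\sigma(f)=E\int p_{\varepsilon|X}(f(X)-f^*(X)+\sigma u|X)\phi(u)du$, we get
$$\mathcal R(f^*)-\mathcal R(f_w)\le2\big[\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f_w)\big]+3c\mu\sigma^2=-2n\,m(w)+3c\mu\sigma^2 .$$
Finally, comparing $w_{\mathbf z}$ with $w_*$ in (1) gives $\sum_i h_{w_{\mathbf z}}(z_i)-\lambda\Omega(w_{\mathbf z})\ge-\lambda\Omega(w_*)$. Therefore $-n\,m(w_{\mathbf z})\le S+\lambda\Omega(w_*)$. ∎

The next lemma is the main step. It replaces one centered observation by a linear term.

**Lemma 1** *Let $V\subset\mathbb R^p$ be finite and nonempty, let $A:V\to\mathbb R$, and let $\gamma$ be a standard Gaussian variable independent of $Z$. Then*
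$$E\max_{w\in V}\{A(w)+h_w(Z)-m(w)\}\le E\max_{w\in V}\{A(w)+3L\gamma\,w^TX\}.$$

**Proof:** Let $u=u(Z)$ attain the maximum on the left, with ties broken in a fixed order. Let $v$ have the same law as $u$ and be independent of $(Z,\gamma)$. Then $Em(u)=Em(v)=Eh_v(Z)$. By (2), the left side is therefore
$$E\big[A(u)+h_u(Z)-h_v(Z)\big]\le E\big[A(u)+L|(u-v)^TX|\big].$$
On the right, test the maximum at whichever of $u,v$ has the larger inner product with $X$ if $\gamma>0$, and at the other one if $\gamma\le0$. Since $\gamma$ is independent of $(u,v,X)$ and $E\max(\gamma,0)=1/\sqrt{2\pi}>1/3$, the right side is at least
$$E\Big[\frac{A(u)+A(v)}2+L|(u-v)^TX|\Big].$$
The two bounds agree because $EA(u)=EA(v)$. ∎

Now fix a finite exponent $r$: take $r=q/(q-1)$ if $q>1$, and any $r\ge2+\ln p$ if $q=1$. The latter is the usual substitute for the $\ell_\infty$ norm, as $p^{1/r}\le e$. In both cases,
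$$r\ge2,\qquad \|x\|_r\le ea\ \text{ on }\mathcal X,\qquad w^Tg\le\|w\|_q\|g\|_r\ \text{ for all }w,g\in\mathbb R^p.\tag{3}$$
Let $G=3L\sum_{i=1}^n\gamma_ix_i$, where the $\gamma_i$ are independent standard Gaussian variables, independent of $\mathbf z$.

**Proposition 2** *We have*
$$ES\le E\max_{w\in W}\{w^TG-\lambda\Omega(w)\},\qquad \big(E\|G\|_r^r\big)^{1/r}\le\frac{9aL_\phi}{\sigma^2}\sqrt{\frac rn}.$$

**Proof:** Restrict the maximum defining $S$ to a finite set $V\subset W$. For $i=1,\dots,n$ in turn, replace $h_w(z_i)-m(w)$ by $3L\gamma_iw^Tx_i$. No replacement decreases the expectation: condition on all $(z_k,\gamma_k)$ with $k\ne i$ and apply Lemma 1, with $A$ collecting the other summands and the penalty. Let $V$ increase to a countable dense subset of $W$. Continuity in $w$ and monotone convergence give the first inequality.

Given $\mathbf z$, the variable $\sum_i\gamma_ix_{ij}$ is centered Gaussian with variance $\sum_ix_{ij}^2$. The elementary moment bound $E|\gamma|^r\le r^{r/2}$, convexity of $t^{r/2}$, and (3) give
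$$E\Big\|\sum_i\gamma_ix_i\Big\|_r^r\le (rn)^{r/2}E\sum_j\Big(\frac1n\sum_ix_{ij}^2\Big)^{r/2}\le (rn)^{r/2}E\,\frac1n\sum_i\|x_i\|_r^r\le(ea\sqrt{rn})^r .$$
Since $3e<9$, the second inequality follows. ∎

We use the following standard inequality to pass from $ES$ to $S$.

**Lemma 2** (Bounded differences [6]) *Let $F$ be a measurable function of $n$ independent variables, and suppose that changing any one variable changes $F$ by at most $b$. Then $F\le EF+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

**Proof of Theorem 1:** By (2), Lemma 2 applies to $S$ with $b=2\phi(0)/(n\sigma)$. Together with Proposition 1, it shows that for any $\lambda,\sigma>0$, with confidence at least $1-\delta$,
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le2ES+2\lambda\Omega(w_*)+3c\mu\sigma^2+\frac{2\phi(0)}\sigma\sqrt{\frac{2\ln(1/\delta)}n}.\tag{4}$$
On $W$ we have $\|w\|_q^q\le\phi(0)/(\tau\lambda\sigma)$. Dropping the penalty in Proposition 2 and using (3) yields
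$$ES\le\Big(\frac{\phi(0)}{\tau\lambda\sigma}\Big)^{1/q}\frac{9aL_\phi}{\sigma^2}\sqrt{\frac rn}.$$
The chosen parameters satisfy $\lambda=\sigma^2$ and $\sqrt{\ell/n}=\sigma^{4+3/q}$. They also satisfy $\sigma^6\ge1/(2n)$, because $\ell\ge1/2$ and $3q/(4q+3)<1$. Thus (4) gives
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le\Big[18aL_\phi\Big(\frac{\phi(0)}\tau\Big)^{1/q}\sqrt{\frac r\ell}+2\Omega(w_*)+3c\mu+4\phi(0)\sqrt{\ln(1/\delta)}\Big]\sigma^2 .$$
For $q>1$ we have $r/\ell=q/(q-1)$. For $q=1$, the choice $r=2+\ln p$ gives $r/\ell\le4$. Since $\max\{1,\sqrt{\ln(1/\delta)}\}\le\ln(4/\delta)$, the theorem follows. ∎

## B Proof of Theorem 2

Both parameter choices satisfy $\sigma^{-1}n^{-1/2}\le\sigma^2$. By (4), it suffices to show that $ES\le C\sigma^2$. This time we keep the penalty in Proposition 2. With $T=\|G\|_r/(\lambda\tau)$, (3) gives
$$w^TG-\lambda\Omega(w)\le\lambda\tau\big(T\|w\|_q-\|w\|_q^q\big).\tag{5}$$

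For $q>1$, Young's inequality bounds (5) by $\lambda\tau T^r$. Since $\lambda\sigma^2=n^{-1/2}$, Proposition 2 gives
$$ES\le\tau\big(9aL_\phi\sqrt r/\tau\big)^r\sigma^2 .$$

For $q=1$, take $r=2+\ln(pn)$. On $W$, (5) is at most $\sigma^{-1}\phi(0)\max(T-1,0)\le\sigma^{-1}\phi(0)T^r$. Proposition 2 and the choice of $K$ give $ET^r\le(9/25)^r\le e^{-r}\le1/n$. Hence $ES\le\phi(0)/(n\sigma)\le\phi(0)\sigma^2$. ∎
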